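# Sharp gain thresholds for asynchronous consensus-based localization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The a-CL algorithm of Carli, Carron, Schenato and Todescato estimates the positions of the nodes of a network from noisy relative measurements by means of asynchronous broadcasts. It is known to converge for scalar variables and for gains so small that every update is a convex combination. In this work we ask how large the gain can be if convergence is required on every network and for every persistent order of transmission. When all nodes use the same gain, we show that convex combinations are the exact limit. When all nodes use the same relaxation factor, the limit rises from $1$ to exactly $\sqrt2$, also for vector measurements with arbitrary covariances. Finally, the same protocol solves every linear least-squares problem, and for this larger class the limit is exactly $4/3$.

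## I. Introduction

Sensors, clocks and cameras often have to locate or calibrate themselves by comparing their readings with those of nearby devices. In a large network no device knows the topology, and none controls the order in which the others transmit. A tuning rule is therefore most useful when it is *universal*, that is, safe for all networks and all orders of transmission.

In this work we determine the largest universal gains of the asynchronous consensus-based localization algorithm (a-CL) of [1], [2]. In this algorithm one node at a time broadcasts its estimate. Each neighbor stores the received value and takes one step towards the point suggested by the values in its memory. The analysis in [1] treats scalar variables and keeps the step small enough for the update matrices to be stochastic, so that results on consensus with delays [3] apply. It does not ask whether this restriction is needed.

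The general theory of asynchronous iterations suggests that it is. Chazan and Miranker [4] showed that an iteration with matrix $T$ converges under all delays exactly when $\rho(|T|)<1$. For a grounded scalar Laplacian with Jacobi spectral radius $\rho_J$, this allows relaxation factors $\theta<2/(1+\rho_J)$, see [5, Theorem 3]. No $\theta>1$ satisfies this bound on all networks. For general positive definite systems, the available guarantees restrict the step in terms of a bound on the delays [6], and the more recent ones also select the updates at random [7]–[9]. For vector relative measurements, the asynchronous Jacobi method was analyzed in [10] for equal or diagonal covariances. General costs can be handled by other algorithms, such as the relaxed ADMM of [11], which sends a different message to each neighbor. At the other extreme, successive over-relaxation converges for all $0<\theta<2$ [12], but there each new value is visible at once. In a-CL several nodes update together, and each may update many times before its value is seen.

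Our contribution is to show that a-CL lies strictly between these two regimes, and to locate it exactly.

| Problems | Parameter | Always convergent | Divergent examples |
|---|---|---|---|
| scalar localization, common gain | largest relaxation factor | $(0,1)$ | every value $>1$ |
| scalar localization | common relaxation factor | $(0,\sqrt2)$ | every value $>\sqrt2$ |
| vector localization | common relaxation factor | $(2/3,\sqrt2)$ | every value $>\sqrt2$ |
| all linear least squares | common relaxation factor | $[1/\sqrt2,4/3)$ | every value $>4/3$ |

The mechanism is that in a-CL every reception triggers an update, so that a node forgets old information geometrically in the number of packets it receives. We turn this into a dissipation inequality in the sense of Willems [13]. The storage functions depend on the order of transmission, a device familiar from switched systems [14]. As in [1], packets are delivered reliably and without delay. We do not claim that the lower limits $2/3$ and $1/\sqrt2$ are sharp, and we do not treat the threshold values themselves.

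## II. Problem Formulation

Consider a connected undirected graph with $N\ge2$ nodes, and let $\mathcal N_i$ be the set of neighbors of node $i$. The goal is to minimize
$$
x^TLx-2b^Tx,\qquad x=(x_1,\dots,x_N),\quad x_i\in\mathbb R^\ell .
\tag{1}
$$
Here $L$ is symmetric positive semidefinite and $b$ lies in its range. The diagonal blocks $D_i=L_{ii}$ are positive definite, and $L_{ij}=0$ for distinct nodes that are not neighbors. We call (1) a *least-squares problem*. We write $D=\operatorname{diag}(D_i)$, and denote by $\lambda$ and $\Lambda$ the smallest positive and the largest eigenvalue of $D^{-1}L$.

In a *localization problem* each pair of neighbors holds at least one of the measurements $z_{ij}$, $z_{ji}$, where $z_{ij}=x_i-x_j+n_{ij}$. The noises are uncorrelated, with covariances $R_{ij}\succ0$. Let $W_{ij}=W_{ji}=R_{ij}^{-1}+R_{ji}^{-1}$, omitting the term of a missing measurement. The weighted least-squares estimate solves (1) with
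$$
L_{ij}=-W_{ij}\quad(j\in\mathcal N_i),\qquad D_i=\sum_{j\in\mathcal N_i}W_{ij}.
$$
In this case $\Lambda\le2$.

## III. The a-CL Algorithm and Its Energy Balance

The algorithm of [1], with gain $K_j$ at node $j$, is the following.

**Processor states:** Node $j$ holds its estimate $x_j$ and a copy $y_h$ of the last value sent by each $h\in\mathcal N_j$.

**Initialization:** The values are arbitrary, except that all copies of the same variable agree. This holds in any case once every node has transmitted.

**Transmission iteration:** At iteration $k$, node $i=\sigma(k)$ broadcasts its estimate, so that $y_i\leftarrow x_i$.

**Update iteration:** Each $j\in\mathcal N_i$ then performs
$$
x_j\leftarrow x_j+K_j\Big(b_j-D_jx_j-\sum_{h\in\mathcal N_j}L_{jh}y_h\Big).
$$

The choice in [1] is the *common gain* $K_j=\epsilon I$. For $\ell=1$ it gives node $j$ the relaxation factor $\epsilon D_j$. We also consider the *common relaxation factor* $\theta$, that is, $K_j=\theta D_j^{-1}$, which each node computes from its own data. The two choices coincide when all $D_j$ equal the same scalar. In particular, the tuning studied in [1, Section V] on $\nu$-regular graphs is $\theta=\nu/(\nu+1)$.

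**Definition III.1.** The schedule $\sigma$ is *uniformly persistent* if, for some $\tau$, every node transmits in every window of $\tau$ iterations. It is *randomly persistent* if the $\sigma(k)$ are independent and $\mathbb P[\sigma(k)=i]=\beta_i>0$ for all $i$. The algorithm is *convergent* if, from every initial condition,

1. under each uniformly persistent schedule, $x(k)$ tends exponentially to a minimizer of (1);
2. under each randomly persistent schedule, $x(k)$ tends to a random minimizer, almost surely and exponentially in mean square.

It *diverges* if the estimates grow exponentially for some initial condition and some periodic schedule containing all nodes.

After subtracting a minimizer we may assume $b=0$. In the rest of this section $K_j=\theta D_j^{-1}$ and $q=1-\theta$. Vectors attached to node $j$ are measured with the inner product $\langle a,a'\rangle=a^TD_ja'$ and its norm $|\cdot|$. For stacked vectors, $\|u\|^2=\sum_j|u_j|^2$.

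Define the *lag*, the *innovation* and the *energy* by
$$
u_j=x_j+D_j^{-1}\sum_{h\in\mathcal N_j}L_{jh}y_h,\qquad
\Delta_k=x_{\sigma(k)}(k)-y_{\sigma(k)}(k),\qquad
\Phi=y^TLy .
$$
The vector $g=D^{-1}Ly$ satisfies $g=u-(x-y)$ and $\lambda\Phi\le\|g\|^2\le\Lambda\Phi$. When $i=\sigma(k)$ transmits, $y_i$ increases by $\Delta_k$. Hence
$$
u_j(k+1)=
\begin{cases}
q\,\big(u_j(k)+D_j^{-1}L_{ji}\Delta_k\big), & j\in\mathcal N_i,\\
u_j(k), & \text{otherwise,}
\end{cases}
\tag{2}
$$
$$
\Phi(k)-\Phi(k+1)=|\Delta_k|^2-2\langle\Delta_k,u_i(k)\rangle .
\tag{3}
$$
For $\theta=1$ the lags vanish after the first receptions, and $y$ follows the Gauss–Seidel iteration. For $\theta\ne1$ a transmission can increase the energy.

Call a transmission a *repetition* if its sender has transmitted before and has received nothing since its previous transmission. Call it *fresh* otherwise. At a repetition $\Delta_k=0$, although the neighbors still update.

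**Definition III.2.** System (2) is *passive with margin* $\delta>0$ if the following holds. For every finite schedule and every choice of inputs $\Delta_k$ that vanish at repetitions, the solution of (2) with $u(0)=0$ satisfies
$$
\mathcal Q:=\sum_k\Big(|\Delta_k|^2-2\langle\Delta_k,u_{\sigma(k)}(k)\rangle\Big)\ \ge\ \delta\sum_k|\Delta_k|^2 .
$$

**Proposition III.3.** *Let $|q|<1$ and let (2) be passive with margin $\delta$. Then the algorithm is convergent. Moreover, under a uniformly persistent schedule, $V=\Phi+\|u\|^2$ satisfies*
$$
V(k)\le\Gamma\,(1-1/\Gamma)^k\,V(0),\qquad \Gamma=C\tau^2/\lambda,
\tag{4}
$$
*where $C$ depends only on $\delta$, $q$ and an upper bound on $\Lambda$.*

*Proof.* The lag $u_j(k)$ is the solution of (2) with zero initial condition plus $q^mu_j(0)$, where $m$ is the number of packets that $j$ has received. Different fresh transmissions of $j$ have different values of $m$. Sum (3), and bound the additional terms by $\frac\delta2|\Delta_k|^2+\frac2\delta q^{2m}|u_j(0)|^2$. Since $\Phi\ge0$, every schedule satisfies
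$$
\frac\delta2\sum_k|\Delta_k|^2\le\Phi(0)+\frac{2\|u(0)\|^2}{\delta(1-q^2)} .
\tag{5}
$$

Let $u_j^{(m)}$ be the lag of $j$ after $m$ receptions. By (2) and Young's convolution inequality,
$$
\Big(\sum_{m\ge0}|u_j^{(m)}|^2\Big)^{1/2}\le
\frac{|u_j(0)|}{1-|q|}+\frac{|q|}{1-|q|}\Big(\sum_{k:\,\sigma(k)\in\mathcal N_j}|D_j^{-1}L_{j\sigma(k)}\Delta_k|^2\Big)^{1/2}.
\tag{6}
$$
The vectors $D_j^{-1}L_{j\sigma(k)}\Delta_k$ are the blocks of $g(k+1)-g(k)$, whose norm is at most $\Lambda|\Delta_k|$. Thus (5) and (6) give $\sum_{j,m}|u_j^{(m)}|^2\le CV(0)$.

Suppose the schedule is uniformly persistent. Each $u_j^{(m)}$ is held for at most $\tau$ iterations, so $\sum_k\|u(k)\|^2\le C\tau V(0)$. Comparing $g_i(k)$ with its value at the next transmission of $i$ gives
$$
\sum_k\|g(k)\|^2\le2\tau\sum_k|u_{\sigma(k)}(k)-\Delta_k|^2+2\tau^2\Lambda^2\sum_k|\Delta_k|^2\le C\tau^2V(0).
$$
Therefore $\sum_kV(k)\le\Gamma V(0)$.

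Suppose the schedule is randomly persistent, and let $\beta=\min_i\beta_i$. Given the past, $u_j^{(m)}$ is held for an expected time of at most $1/\beta$. Also $\beta\,\mathbb E\|g(k)\|^2\le\mathbb E|u_{\sigma(k)}(k)-\Delta_k|^2$. Hence $\sum_k\mathbb EV(k)\le\Gamma V(0)$ for some finite $\Gamma$.

In both cases the argument can be restarted at any time. The tails $\Sigma_k=\sum_{h\ge k}\mathbb EV(h)$ then satisfy $\Sigma_k\le\Gamma(\Sigma_k-\Sigma_{k+1})$, which gives (4) and its analogue for $\mathbb EV(k)$. Finally, $|\Delta_k|^2\le\|x(k)-y(k)\|^2\le CV(k)$. So $y(k)$ and $x(k)$ have a common limit in the senses required, and this limit has zero energy. ∎

## IV. Gain Thresholds for Localization

### A. Common relaxation factor

We start with two ranges that follow from short arguments. The first is the classical one.

**Lemma IV.1.** *For a scalar localization problem, the algorithm is convergent whenever $0<K_jD_j<1$ for all $j$.*

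*Proof.* Each update is a convex combination of $x_j$ and the $y_h$, $h\in\mathcal N_j$, with all coefficients at least some $\alpha>0$. Hence the interval $[m,M]$ spanned by the entries of $(x,y)$ never grows. By symmetry, assume that initially $x_1\ge(m+M)/2$. Call an entry marked at time $k$ if it is at least $m+\alpha^k(M-m)/2$. A marked $x_i$ stays marked, and when $i$ transmits, $y_i$ and the neighboring estimates become marked. After $N$ windows of length $\tau$, each containing all nodes, every entry is marked. The interval has then shrunk by the factor $1-\alpha^{N\tau}/2$. In the random case this happens, with $\tau=N$, independently and with a fixed positive probability in each block of $N^2$ iterations. ∎

**Lemma IV.2.** *Consider a localization problem in which $W_{ij}\preceq\omega D_j$ for all neighbors $i,j$. If $|1-\theta|<1/(1+2\sqrt\omega)$, then (2) is passive with margin $1-2\sqrt\omega\,|q|/(1-|q|)$.*

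*Proof.* We have $W_{ij}D_j^{-1}W_{ij}\preceq\omega W_{ij}$, and these bounds sum over $j\in\mathcal N_i$ to $\omega D_i$. For $u(0)=0$, (6) therefore gives
$$
\sum_{j,m}|u_j^{(m)}|^2\le\frac{\omega q^2}{(1-|q|)^2}\sum_k|\Delta_k|^2 .
$$
Each $u_j^{(m)}$ meets at most one fresh transmission of $j$. The Cauchy–Schwarz inequality completes the proof. ∎

Since $\omega=1$ is always allowed, Lemma IV.2 covers $2/3<\theta<4/3$. To go further one has to use the sign of $q$.

**Lemma IV.3.** *Let $1\le\theta<\sqrt2$. For every localization problem, (2) is passive with a margin that depends only on $\theta$.*

The proof is given in Appendix A.

**Theorem IV.4.** *Consider a-CL with common relaxation factor $\theta$.*

1. *If $2/3<\theta<\sqrt2$, it is convergent for every localization problem, and (4) holds with $C$ depending only on $\theta$.*
2. *If $0<\theta<\sqrt2$, it is convergent for every scalar localization problem.*
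3. *If $\theta>\sqrt2$, it diverges for a scalar localization problem on a ring of four nodes with all $D_j$ equal.*

*Proof.* Item 1 follows from Lemmas IV.2 and IV.3 and Proposition III.3. Item 2 follows from item 1 and Lemma IV.1. Item 3 is Example VI.1. ∎

**Remark IV.5.** The synchronous iteration $x\leftarrow(I-\theta D^{-1}L)x$ has the eigenvalue $1-2\theta$ on every bipartite graph. On such graphs, for $1<\theta<\sqrt2$, it is unstable, while a-CL converges under every uniformly persistent schedule. Note also that the time constant in (4) is $O(\tau^2/\lambda)$, whereas the general bound for consensus with delays [3] is exponential in $N\tau$.

**Remark IV.6.** On the $\nu$-regular graphs with equal covariances of [1, Section V], these results concern the original algorithm. There Lemma IV.2 holds with $\omega=1/\nu$ and gives convergence for $|1-\theta|<\sqrt\nu/(\sqrt\nu+2)$. As the degree grows, this interval fills the range $(0,2)$ of successive over-relaxation.

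### B. Common gain

On irregular networks a common gain makes the weakly connected nodes react slowly. They then act as delay elements, and the additional range is lost.

**Theorem IV.7.** *Consider a-CL with common gain $\epsilon>0$ on scalar localization problems.*

1. *It is convergent whenever $\epsilon\max_jD_j<1$.*
2. *For every $\gamma>1$ it diverges on some problem with $\epsilon\max_jD_j=\gamma$.*

Item 1, which is essentially the result of [1], is a case of Lemma IV.1. Item 2 is proved in Example VI.2.

## V. Gain Threshold for General Least-Squares Problems

The protocol makes sense for any problem (1), for instance when a measurement involves more than two nodes. In this class no positive relaxation factor is universal for the synchronous iteration, since $L=\mathbf 1\mathbf 1^T$ requires $\theta<2/N$. The asynchronous protocol behaves differently.

**Lemma V.1.** *Let $1/\sqrt2\le\theta<4/3$. For every least-squares problem, (2) is passive with a margin that depends only on $\theta$.*

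The proof is given in Appendix B. Together with Proposition III.3 and Example VI.3, it yields the following result.

**Theorem V.2.** *Consider a-CL with common relaxation factor $\theta$.*

1. *If $1/\sqrt2\le\theta<4/3$, it is convergent for every least-squares problem.*
2. *If $\theta>4/3$, it diverges for some scalar problem with $L$ positive definite.*

## VI. Divergent Examples

In each example we show that the linear map of one period has spectral radius larger than one. This property survives small perturbations of the map. We may therefore compute with some weights equal to zero, keeping the corresponding links as triggers of updates, and then make those weights small and positive.

**Example VI.1.** Let $\theta=1+p>\sqrt2$. Take the ring with $W_{12}=W_{34}=1$ and $W_{13}=W_{24}=\eta$, and repeat the schedule $1,3,2,4$. All $D_j$ equal $1+\eta$.

Set $\eta=0$. Each reception then multiplies $x_1-y_2$, at node 1, or $x_2-y_1$, at node 2, by $-p$, after the copies have been refreshed. Suppose that just before node 1 transmits,
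$$
y_2-y_1=r,\qquad x_1-y_2=t,\qquad x_2-y_1=-pr .
$$
After nodes 1 and 3 have transmitted,
$$
y_1-y_2=t,\qquad x_2-y_1=pt+p(1+p)r,\qquad x_1-y_2=-pt .
$$
This is the same configuration with the roles of nodes 1 and 2 exchanged. Each half period thus maps $(r,t)$ to $(t,\;pt+p(1+p)r)$. The characteristic polynomial $\mu^2-p\mu-p(1+p)$ equals $2-\theta^2<0$ at $\mu=1$, so it has a root larger than one.

**Example VI.2.** For $\gamma>\sqrt2$, Example VI.1 proves item 2 of Theorem IV.7. So let $\epsilon=\gamma=1+p$ with $0<p<1$.

Join a hub $0$ to leaves $1,\dots,n+1$, with weights $w_1=\dots=w_n=(1-a)/n$ and $w_{n+1}=a$. Here $a$ is small and $n$ is large. Join one more node, the timer, to every leaf with weight $\eta$. For small $\eta$ we have $\max_jD_j=D_0=1$. In one period the leaves transmit in increasing order, the timer transmits $n'$ times, and the hub transmits once.

Set $\eta=0$ and let $n'\to\infty$. Since $0<\gamma w_m<1$, the timer phase then sets $x_m=y_0$ at every leaf. For three numbers $h_{t-2},h_{t-1},h_t$, with differences $d_t=h_t-h_{t-1}$, consider the state
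$$
x_0=y_0=h_t,\qquad x_m=h_{t-1}+\gamma w_md_t,\qquad y_m=h_{t-2}+\gamma w_md_{t-1}.
$$
One period produces a state of the same form, with
$$
h_{t+1}=h_{t-1}+\gamma\Big(\sum_mw_m^2\Big)d_t+u_0' ,
$$
where $u_0'$ is the new lag of the hub. The innovation of leaf $m$ is $\Delta^{(m)}=d_{t-1}+\gamma w_m(d_t-d_{t-1})$. By (2), applied at the hub,
$$
u_0'=(-p)^{n+1}u_0+p\sum_m(-p)^{n+1-m}w_m\Delta^{(m)},
\qquad u_0=d_t+\Big(1-\gamma\sum_mw_m^2\Big)d_{t-1}.
$$
Thus $d_t$ obeys a second-order recursion. As $n\to\infty$ only the last leaf contributes to $u_0'$, and the recursion tends to
$$
d_{t+1}=-(1-\gamma^2a^2)\,d_t+pa(1-\gamma a)\,d_{t-1}.
$$
At $-1$ its characteristic polynomial equals $\gamma^2a^2-pa(1-\gamma a)$. This is negative for small $a>0$, so there is a root below $-1$. Divergence follows by choosing $a$, $n$, $n'$ and $\eta$ in this order.

**Example VI.3.** Let $\theta=1+p>4/3$. Take $L=\mathbf 1\mathbf 1^T$ on the complete graph, and let the nodes transmit cyclically. Let $\xi_k$ be the value sent at iteration $k$, and put $\psi_k=\xi_k+\dots+\xi_{k-N+1}$. The lag of the sender is $\psi_k$, and $\Delta_k=\psi_k-\psi_{k-1}$. By (2), a sequence $(\xi_k)_{k\in\mathbb Z}$ describes a trajectory exactly when
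$$
\psi_k=(-p)^{N-1}\psi_{k-N}+\sum_{m=1}^{N-1}(-p)^m(\psi_{k-m}-\psi_{k-m-1}).
$$
For $\xi_k=(-s)^k$ with $s>1$, this reads
$$
1=\Big(1+\frac1s\Big)\sum_{m=1}^{N-1}\Big(\frac ps\Big)^m-\frac{p^{N-1}}{s^N}.
$$
The right-hand side tends to $0$ as $s\to\infty$. At $s=1$ it is at least $2\sum_{m=1}^{N-2}p^m$, which exceeds $1$ for large $N$ because $p>1/3$. Hence a solution $s>1$ exists. Divergence persists for $L=\mathbf 1\mathbf 1^T+\eta I$ with small $\eta>0$.

## VII. Conclusion

We determined the largest gains for which a-CL is safe on all networks and under all persistent schedules. With a common gain, stochasticity of the updates cannot be relaxed. With a common relaxation factor the threshold is $\sqrt2$ for relative measurements of any dimension, and $4/3$ for arbitrary linear least squares.

Three questions remain open: the exact lower limits outside scalar localization, the thresholds when only random schedules are considered, and the effect of packet losses.

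## Appendix

### A. Proof of Lemma IV.3

Write $q=-p$ and $\varrho=\sqrt2-1$, so that $0\le p<\varrho$.

*Reduction to one edge.* For neighbors $i,j$, define $u_{ji}$ by $u_{ji}(0)=0$ and the following rules:

- $u_{ji}\leftarrow p(\Delta_k-u_{ji})$ when $i$ transmits;
- $u_{ji}\leftarrow-pu_{ji}$ when another neighbor of $j$ transmits.

By (2), $D_ju_j=\sum_{i\in\mathcal N_j}W_{ji}u_{ji}$ at all times. Hence, for $i=\sigma(k)$,
$$
|\Delta_k|^2-2\langle\Delta_k,u_i\rangle=\sum_{j\in\mathcal N_i}\Delta_k^TW_{ij}(\Delta_k-2u_{ij}).
$$
Both $\mathcal Q$ and $\sum_k|\Delta_k|^2$ therefore split into sums over the edges, and it suffices to prove the inequality for one edge $\{i,j\}$. Multiplying all vectors by $W_{ij}^{1/2}$ and treating each coordinate separately, we may assume that they are scalars and that $W_{ij}=1$.

*Storage functions.* Consider the successive fresh transmissions of the two endpoints. Just before one of them, let $t$ be the edge variable of the sender and $s$ that of the other endpoint. The transmission contributes $\Delta^2-2\Delta t$ to $\mathcal Q$. It leaves $t$ unchanged and replaces $s$ by $p(\Delta-s)$. Any other reception at an endpoint, including that of a repetition, multiplies its variable by $-p$.

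Say that the transmission is of type II if the preceding fresh transmission on the edge came from the other endpoint, and that endpoint has received nothing since. Otherwise it is of type I. Assign to it the storage
$$
F_{\rm I}=\frac{t^2+s^2}{\varrho}\qquad\text{or}\qquad F_{\rm II}=\tfrac52t^2-ts+s^2 ,
$$
according to its type. Both forms are nonnegative. Let $F$ be the storage of the present fresh transmission and $F^+$ that of the next, with $F^+=0$ if there is none. The first storage is zero, so it is enough to prove
$$
F^++2\Delta t-\Delta^2\le F-\delta\Delta^2 .
\tag{7}
$$

If the next transmission is of type I, the present sender receives at least one packet before it. So in this case, and also when there is no next transmission,
$$
F^+\le\frac{p^2}{\varrho}\big(t^2+(\Delta-s)^2\big).
\tag{8}
$$
With $p$ replaced by $\varrho$ in this bound, the maximum over $\Delta$ of the left-hand side of (7) is
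$$
H=\varrho(t^2+s^2)+\frac{(t-\varrho s)^2}{1-\varrho}=\frac{3t^2-2ts+s^2}{\sqrt2}.
$$

If the next transmission is of type II, its variables are $s^+=t$ and $t^+=\eta(\Delta-s)$, where $\eta=p(-p)^m\in[-\varrho^2,\varrho]$ for some $m\ge0$. Since $F^+$ is convex in $\eta$, it suffices to consider $\eta=\varrho$ and $\eta=-\varrho^2$. The maximum over $\Delta$ of the left-hand side of (7) is then
$$
H_\eta=\frac{\big((1-\eta/2)t-s\big)^2}{1-5\eta^2/2}+t^2+2ts-s^2 .
$$
In all three cases the maximized function is strictly concave in $\Delta$.

*Comparison.* Written as $At^2-2Bts+Cs^2$, the five forms have the following coefficients, rounded to four decimals.

| | $A$ | $B$ | $C$ |
|---|---|---|---|
| $F_{\rm I}$ | 2.4142 | 0 | 2.4142 |
| $F_{\rm II}$ | 2.5 | 0.5 | 1 |
| $H$ | 2.1213 | 0.7071 | 0.7071 |
| $H_{\varrho}$ | 2.1009 | 0.3884 | 0.7511 |
| $H_{-\varrho^2}$ | 2.2726 | 0.1720 | 0.0794 |

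The differences $F_{\rm I}-H_\varrho$, $F_{\rm I}-H_{-\varrho^2}$, $F_{\rm II}-H$, $F_{\rm II}-H_\varrho$ and $F_{\rm II}-H_{-\varrho^2}$ have positive diagonal entries. Their determinants exceed $0.36$, $0.29$, $0.06$, $0.08$ and $0.09$, respectively. They are thus positive definite, and (7) holds in these five cases with an absolute $\delta>0$.

For the remaining case, $\varrho^2+2\varrho=1$ gives the exact identity
$$
F_{\rm I}-H=\frac{(s+\varrho t)^2}{1-\varrho}.
$$
Together with (8), it yields
$$
F_{\rm I}-F^+-2\Delta t+\Delta^2\ \ge\ \frac{(s+\varrho t)^2}{1-\varrho}+\frac{\varrho^2-p^2}{\varrho}\big(t^2+(\Delta-s)^2\big).
$$
Since $p<\varrho$, the right-hand side is positive definite in $(s,t,\Delta)$. This proves (7) with $\delta$ depending only on $p$. ∎

### B. Proof of Lemma V.1

*Geometric form.* Factor $L=M^TM$, let $M_j$ be the block columns of $M$, and let $\Pi_j=M_jD_j^{-1}M_j^T$. The $\Pi_j$ are orthogonal projectors, and their ranges are orthogonal for distinct nodes that are not neighbors. Put
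$$
\zeta_k=M_{\sigma(k)}\Delta_k,\qquad v_j=2M_ju_j,\qquad \bar v_k=v_{\sigma(k)}(k).
$$
These vectors are measured in the Euclidean norm, so that $|\zeta_k|=|\Delta_k|$. When $j$ receives packet $k$, (2) becomes $v_j\leftarrow q(v_j+2\Pi_j\zeta_k)$. Moreover,
$$
\mathcal Q=\sum_{k\text{ fresh}}\big(|\zeta_k|^2-\langle\zeta_k,\bar v_k\rangle\big).
$$

Extend the schedule by letting all nodes transmit cyclically forever, with zero inputs. This leaves $\mathcal Q$ unchanged, and $v(k)\to0$ geometrically, so all the series below converge. Let $n_j(k)$ be the number of packets that $j$ receives from iteration $k$, included, until its first fresh transmission at or after $k$. This counter decreases by one at each reception. It jumps from $0$ to a positive value at each fresh transmission of $j$, and is otherwise constant.

*A coloring.* Fix a fresh transmission $k$, with sender $i$. The next transmission of each $j\in\mathcal N_i$ is fresh. Order $\mathcal N_i$ by the times of these transmissions. Give each node $j$ the smallest color $c(j)\in\{1,2,\dots\}$ not used by an earlier node adjacent to it. Before transmitting, $j$ receives packet $k$ and a packet from each such earlier node. Nodes of the same color are not adjacent. Hence
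$$
n_j(k)\ge c(j),\qquad \sum_{j:\,c(j)=c}|\Pi_j\zeta_k|^2\le|\zeta_k|^2\quad\text{for each color } c .
\tag{9}
$$

*The case $1/\sqrt2\le\theta<1$.* Let $\kappa=q/(1-q)$ and consider the storage $\sum_jq^{n_j(k)}|v_j(k)|^2$. We have $q|v+2a|^2\le|v|^2+4\kappa|a|^2$. By (9), the receptions of packet $k$ therefore increase the storage by at most $4\kappa^2|\zeta_k|^2$. A fresh transmission decreases the term of its sender by at least $(1-q)|\bar v_k|^2$. Thus
$$
(1-q)\sum_{k\text{ fresh}}|\bar v_k|^2\le4\kappa^2\sum_k|\zeta_k|^2 .
$$
By the Cauchy–Schwarz inequality, (2) is passive with margin $1-2q(1-q)^{-3/2}$. This is positive for $0<q\le1-1/\sqrt2$.

From now on $1\le\theta<4/3$, and we write $q=-r/3$ with $0\le r<1$.

*Step 1: an identity for $\mathcal Q$.* Let $S(k)=\frac12\sum_j3^{-n_j(k)}|v_j(k)|^2$. For the reception of packet $k$ by node $j$, put
$$
\pi=3^{-n_j(k)},\qquad a=\Pi_j\zeta_k,\qquad \tilde v=-\tfrac13\big(v_j(k)+2a\big).
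$$
The new value of $v_j$ is $r\tilde v$. Expanding the squares shows that the term of $j$ in $S$ changes by $\pi|a|^2-X_{kj}-Y_{kj}$, where
$$
X_{kj}=\frac\pi3|a-v_j(k)|^2,\qquad Y_{kj}=\frac{3\pi}2(1-r^2)|\tilde v|^2 .
$$
For a fresh transmission $k$ with sender $i$, define
$$
P_k=3^{-n_i(k+1)}\le\tfrac13,\qquad
Z_k=\tfrac12|\zeta_k|^2-\sum_{j\in\mathcal N_i}3^{-n_j(k)}|\Pi_j\zeta_k|^2 .
$$
The term of the sender changes by $-\frac12(1-P_k)|\bar v_k|^2$. Since $S(0)=S(\infty)=0$, all these changes sum to zero. Subtracting their sum from $\mathcal Q$ gives
$$
\mathcal Q=\sum_{\text{receptions}}(X_{kj}+Y_{kj})+\sum_{k\text{ fresh}}\Big(G_k+\tfrac16|\zeta_k-\bar v_k|^2\Big),
\tag{10}
$$
where
$$
G_k=\tfrac13|\zeta_k-\bar v_k|^2+Z_k-\tfrac12P_k|\bar v_k|^2 .
$$

*Step 2: lower bounds on $Z_k$.* Fix a fresh $k$ with sender $i$, and let $n=n_i(k+1)$. Let $k'$ be the first iteration after $k$ at which $i$ receives, and let $h=\sigma(k')$. Transmission $k'$ is fresh. Call $k$ *answered* if $n_h(k)=1$, that is, if packet $k$ is the last one that $h$ receives before $k'$. We claim that
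$$
Z_k\ge\tfrac13P_k|\zeta_k|^2\ \text{ always},\qquad Z_k\ge P_k|\zeta_k|^2\ \text{ if $k$ is not answered}.
\tag{11}
$$

Call $j\in\mathcal N_i$ *early* if it transmits before the next fresh transmission of $i$, and *late* otherwise. There are at most $n$ early nodes. They come first in the ordering, so their colors are at most $n$. A late node receives a second packet from $i$, so it has $n_j(k)\ge c(j)+1$. By (9),
$$
\sum_{j\in\mathcal N_i}3^{-n_j(k)}|\Pi_j\zeta_k|^2\le\Big(\sum_{c\le n}3^{-c}+\sum_{c>n}3^{-c-1}\Big)|\zeta_k|^2=\big(\tfrac12-3^{-n-1}\big)|\zeta_k|^2 .
$$
This is the first claim.

Now let $k$ be unanswered. If no early node has color $n$, the weight of that color drops from $3^{-n}$ to $3^{-n-1}$, which gives the second claim. Otherwise there are exactly $n$ early nodes, with distinct colors, and $h$ is the only early node of color $1$. Since $n_h(k)\ge2$, the weight of color $1$ drops from $\frac13$ to $\frac19$. The gain $\frac29$ is at least $\frac23P_k$, which again gives the second claim.

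*Step 3: unanswered transmissions.* Write $\zeta=\zeta_k$, $v=\bar v_k$ and $P=P_k$. We shall use repeatedly that, for $\alpha,\alpha'>0$,
$$
\alpha|e|^2+\alpha'|e'|^2\ge\frac{\alpha\alpha'}{\alpha+\alpha'}\,|e\pm e'|^2 .
\tag{12}
$$
If $k$ is not answered, then (11), (12) and $P\le\frac13$ give
$$
G_k\ge P\big(|\zeta-v|^2+|\zeta|^2-\tfrac12|v|^2\big)\ge0 .
$$

*Step 4: answered transmissions.* If $k$ is answered, we add to $G_k$ the terms $\frac9{10}X_{k'i}$ and
$$
B_k=\tfrac1{10}X_{kh}+\tfrac12Y_{kh}+\tfrac16|\zeta_{k'}-\bar v_{k'}|^2
$$
taken from (10). An answered $k$ is determined by $k'$, since it is the last packet received by $\sigma(k')$ before $k'$. Hence each $X$ is used with total weight at most $1$, each $Y$ with weight at most $\frac12$, and each term $\frac16|\zeta_{k'}-\bar v_{k'}|^2$ at most once.

Put $\zeta'=\zeta_{k'}$, $a=\Pi_i\zeta'$ and $a'=\Pi_h\zeta$. Then $\langle\zeta',a'\rangle=\langle\zeta',\zeta\rangle=\langle a,\zeta\rangle$. Let $\tilde v$ refer to the reception of packet $k$ by $h$. For this reception $\pi=\frac13$, $X_{kh}=|\tilde v+a'|^2$ and $\bar v_{k'}=r\tilde v$. Thus
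$$
B_k=\tfrac1{10}|\tilde v+a'|^2+\tfrac14(1-r^2)|\tilde v|^2+\tfrac16|\zeta'-r\tilde v|^2 .
$$
For fixed vectors this expression is concave in $r$. By (12), it is at least $\frac1{16}|\zeta'+a'|^2$ at $r=1$, and at least $\frac1{14}|a'|^2+\frac16|\zeta'|^2$ at $r=0$. Both bounds are at least $\frac15\max\{0,\langle\zeta',a'\rangle\}$. Therefore $B_k\ge\frac35P\langle a,\zeta\rangle$.

Node $i$ receives nothing between $k$ and $k'$, so $X_{k'i}=\frac P3|a-v|^2$. Furthermore,
$$
|a-v|^2+2\langle a,\zeta\rangle=|a-v+\zeta|^2+|v|^2-|\zeta-v|^2 .
$$
It follows that $\frac9{10}X_{k'i}+B_k\ge\frac3{10}P\big(|v|^2-|\zeta-v|^2\big)$. With (11) and $P\le\frac13$, we obtain
$$
G_k+\tfrac9{10}X_{k'i}+B_k\ \ge\ P\Big(\tfrac7{10}|\zeta-v|^2+\tfrac13|\zeta|^2-\tfrac15|v|^2\Big)\ \ge\ P\Big(\tfrac7{31}-\tfrac15\Big)|v|^2\ \ge\ 0 .
$$

*Step 5: the margin.* Steps 3 and 4 show that $\mathcal Q\ge\frac12\sum Y_{kj}$. Consider a fresh transmission $k$. If its sender has not yet received anything, then $\bar v_k=0$. Otherwise its last reception has $\pi=\frac13$ and $Y\ge\frac12(1-r^2)|\bar v_k|^2$. Different fresh transmissions have different last receptions, so
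$$
\mathcal Q\ge\frac{1-r^2}4\sum_{k\text{ fresh}}|\bar v_k|^2 .
$$
The definition of $\mathcal Q$ also gives $2\mathcal Q\ge\sum_k|\zeta_k|^2-\sum_{k\text{ fresh}}|\bar v_k|^2$. Combining the two inequalities,
$$
\mathcal Q\ \ge\ \frac{1-r^2}{6-2r^2}\sum_k|\Delta_k|^2 ,
$$
which is the required margin. ∎
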